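# On the Uniqueness and Breakdown of Newton Interior-Point Formulations That Are Linear in the Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton interior-point method replaces the barrier relation $z=\mu S^{-1}e$ by $SZe=\mu e$. This removes the ill-conditioning at regular solutions, and for linear programs the Newton step exists at every interior point. We ask whether both properties can be kept when the orthant is replaced by a proper cone with a logarithmically homogeneous barrier. We consider all rewritings $P(s)z=\mu b(s)$ that are continuously differentiable up to the boundary and have a Jacobian of full rank at one strictly complementary pair with $s=0$. If the Newton matrix is nonsingular at every strictly feasible point of every linear conic program, then the cone is an orthant and the barrier is a weighted logarithmic barrier. On every other cone, singular Newton matrices occur at centrality ratio less than $17+12\sqrt2$, and this constant is sharp. On symmetric cones with the standard barrier, the best attainable threshold is $7+4\sqrt3$ if the largest simple factor has rank two, and $9$ if it has larger rank. The Jordan product attains it.

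**Keywords:** Interior-point methods, primal-dual methods, perturbed KKT conditions, conic programming, existence of search directions, centrality.

## 1 Introduction

El-Bakry, Tapia, Tsuchiya, and Zhang (Ref. 1) attribute the strength of the primal-dual method to a change of functional form. The optimality conditions of the barrier problem contain the relation $z=\mu S^{-1}e$, where $S=\mathrm{diag}(s)$, and Newton's method is applied only after this relation has been multiplied by $S$. The resulting Jacobian has two properties. It is nonsingular at a solution satisfying the standard assumptions (Section 4 of Ref. 1). For a linear program it is also nonsingular at every positive pair, however poorly centered (Section 2 of Ref. 1).

In semidefinite programming, the equation $SZ+ZS=2\mu I$ of Alizadeh, Haeberly, and Overton (Ref. 2) has the first property; see Faybusovich (Ref. 3) for symmetric cones. Todd, Toh, and Tütüncü (Ref. 4) showed by example that it lacks the second. Sufficient conditions for its Newton step to exist were given by Shida, Shindoh, and Kojima (Ref. 5) and by Monteiro and Zanjácomo (Ref. 6). The latter condition is $\|S^{1/2}ZS^{1/2}-\tau I\|_2\le\tau/2$ for some $\tau>0$, and it was weakened by Monteiro and Todd (Ref. 7) and by Tunçel and Wolkowicz (Ref. 8). The commonly used directions that always exist are obtained by changing the equations at each iterate; see Todd (Ref. 9). For general cones, Rudolf, Noyan, Papp, and Alizadeh (Ref. 10) counted bilinear complementarity relations. Gowda and Tao (Ref. 11) related these to the Lie algebra of the automorphism group, a viewpoint that we use.

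The existence results above concern particular equations. It seems not to have been asked whether a better functional form would restore both properties. Our objective is to answer this question for the device used in Ref. 1, namely multiplication of the barrier relation by a smooth matrix function of the slack.

In Section 2 we define this class of formulations. In Section 3 we show that, within it, only the orthant has both properties. In Section 4 we show that on any other cone the failure occurs within a universal distance of the central path. In Section 5 we find the exact distance for symmetric cones, and Section 6 contains concluding remarks.

Proposition 5.1 continues the line of estimates in Refs. 6–8, and we make no priority claim for its semidefinite case. Our main contribution is the set of matching obstructions, which apply to all formulations in the class.

## 2 Formulations of the Perturbed KKT Conditions

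Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)-s=0,\quad s\in K. \tag{1}$$

**Basic Assumption:** The cone $K\subset\mathbf R^p$, $p\ge2$, is closed, convex and pointed, with nonempty interior. The barrier $B$ is $C^2$ on $\operatorname{int}K$, has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies $B(ts)=B(s)-\nu\log t$.

We write $\tilde z(s)=-\nabla B(s)$. As usual, $\tilde z$ maps $\operatorname{int}K$ onto the interior of the dual cone $K^*$, with $\tilde z(ts)=\tilde z(s)/t$ and $s^T\tilde z(s)=\nu$. The relation $z\preceq z'$ means $z'-z\in K^*$. A cone is *simplicial* if it is linearly isomorphic to an orthant.

The barrier problem for (1) leads to $z=\mu\tilde z(s)$. By a *formulation* we mean a pair of $C^1$ maps $P:\mathbf R^p\to\mathbf R^{p\times p}$ and $b:\mathbf R^p\to\mathbf R^p$ such that

$$P(s)\tilde z(s)=b(s),\qquad s\in\operatorname{int}K. \tag{2}$$

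The corresponding perturbed KKT conditions are

$$F_\mu(x,y,s,z)\equiv\begin{pmatrix}\nabla f(x)+\nabla h(x)y-\nabla g(x)z\\ h(x)\\ g(x)-s\\ P(s)z-\mu b(s)\end{pmatrix}=0. \tag{3}$$

Let $M$ denote the derivative of the last block with respect to $s$, with $\mu$ held fixed.

For $\bar s\in K$ let $\mathcal N(\bar s)=\{z\in K^*:\bar s^Tz=0\}$. The pair $(\bar s,\bar z)$ is *strictly complementary* if $\bar z$ is in the relative interior of $\mathcal N(\bar s)$. It is a *vertex pair* if in addition $\bar s=0$. A formulation is *regular* at a strictly complementary pair if $[M\ \ P]$, evaluated there with $\mu=0$, has rank $p$.

Regularity is necessary for the removal of ill-conditioning. Indeed, if solutions of (3) converge as $\mu\to0$ and the inverse Jacobians stay bounded, then the limiting Jacobian has independent rows. Vertex pairs arise in very well posed problems, such as the minimization of $\frac12\|x+\bar z\|^2$ over $K$.

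We next describe the second property. Fix $\sigma\ge0$, and use $\mu=\sigma s^Tz/\nu$ at an *interior pair* $(s,z)\in\operatorname{int}K\times\operatorname{int}K^*$. For a linear conic program in standard form, with constraint matrix $E$ of full row rank, the homogeneous Newton system is

$$E\Delta s=0,\qquad E^T\Delta y+\Delta z=0,\qquad M\Delta s+P\Delta z=0. \tag{4}$$

We call $(s,z)$ a *breakdown pair* if (4) has a nonzero solution for some such $E$. The cost and right-hand side can always be chosen to make $(s,z)$ strictly feasible.

For $c\in\mathbf R^p$ put $\xi_c(s)=P(s)^Tc$ and $b_c(s)=c^Tb(s)$, and define the quadratic form

$$Q_{s,z}(c)=c^TMP^Tc=z^T\xi_c'(s)\xi_c(s)-\mu\nabla b_c(s)^T\xi_c(s). \tag{5}$$

Criteria of the following type are familiar for particular directions (Refs. 5 and 8).

**Proposition 2.1** *An interior pair is not a breakdown pair if and only if $Q_{s,z}$ is positive definite or negative definite.*

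**Proof:** Breakdown is equivalent to the existence of a nonzero $(\Delta s,\Delta z)$ in the kernel of $[M\ \ P]$ with $\Delta s^T\Delta z=0$. Necessity is clear from (4). For sufficiency, take $E=\Delta z^T$, or any nonzero row orthogonal to $\Delta s$ if $\Delta z=0$.

If $P$ is singular, such a vector exists with $\Delta s=0$, and $Q_{s,z}$ is not definite. Otherwise the kernel consists of the vectors $(P^Tc,-P^{-1}MP^Tc)$, and for these $\Delta s^T\Delta z=-Q_{s,z}(c)$. □

We measure centrality by the ratio

$$\kappa(s,z)=\min\{\beta/\alpha:\ \alpha>0,\ \alpha\tilde z(s)\preceq z\preceq\beta\tilde z(s)\}.$$

With the standard barriers, this is $\max s_iz_i/\min s_iz_i$ on the orthant, and the ratio of the extreme eigenvalues of $SZ$ on the semidefinite cone. The *threshold* $\kappa^*$ of a formulation is the infimum of $\kappa$ over its breakdown pairs. For $SZe=\mu e$ we have $Q_{s,z}(c)=\sum s_iz_ic_i^2$, so $\kappa^*=\infty$.

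## 3 Uniqueness of the Classical Formulation

We regard each $\xi_c$ as a vector field. The first term of (5) is then the inner product of $z$ with the acceleration of a trajectory.

**Lemma 3.1** *Let a formulation be regular at $(\bar s,\bar z)$. Put $\mathcal N=\mathcal N(\bar s)$, $W=\operatorname{span}\mathcal N$, and $\mathcal C=\{c:\xi_c(\bar s)=0\}$.*

1. *For $c\in\mathcal C$, the matrix $\xi_c'(\bar s)^T$ maps $W$ into $W$. Its restriction $D_c$ satisfies $\exp(tD_c)\mathcal N=\mathcal N$ for all real $t$.*
2. *The map $c\mapsto D_c\bar z$ is a bijection from $\mathcal C$ onto $W$.*
3. *If $(\bar s+\epsilon u,z_\epsilon)$ are interior pairs and $z_\epsilon\to z\in\mathcal N$ as $\epsilon\downarrow0$, then*

$$\epsilon^{-1}Q_{\bar s+\epsilon u,\,z_\epsilon}(c)\to u^TD_c^2z,\qquad c\in\mathcal C. \tag{6}$$

**Proof:** Let $\phi_t$ be the local flow of $\xi_c$. By (2), the derivative of $B$ along a trajectory in $\operatorname{int}K$ is $-b_c$, which is locally bounded on $\mathbf R^p$. Hence such a trajectory cannot reach the boundary. By continuity, $\phi_t$ maps points of $K$ into $K$ for both signs of $t$.

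Let $z\in\mathcal N$. The function $t\mapsto z^T\phi_t(\bar s)$ is minimal at $0$. Thus $\xi_c(\bar s)\perp W$ for every $c$, and so $\dim\mathcal C\ge\dim W$.

If $c\in\mathcal C$, then $\phi_t$ fixes $\bar s$, and $s\mapsto z^T\phi_t(s)$ has a local minimum over $K$ at $\bar s$. Its gradient there, $\exp(t\xi_c'(\bar s)^T)z$, therefore lies in $\mathcal N$. This proves statement 1.

For $c\in\mathcal C$ we have $c^T[M\ \ P]=[(D_c\bar z)^T\ \ 0]$ at the given pair. By regularity the map in statement 2 is injective, and by the dimension bound it is onto.

Statement 3 follows from (5), since $\xi_c(\bar s+\epsilon u)=\epsilon\xi_c'(\bar s)u+o(\epsilon)$ and $\mu\to0$. □

**Theorem 3.1 (Uniqueness)** *Let a formulation be regular at a strictly complementary pair $(\bar s,\bar z)$ and have no breakdown pairs. Then $\mathcal N(\bar s)$ is simplicial. If $\bar s=0$, then in suitable linear coordinates*

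$$K=\mathbf R^p_+,\qquad B(s)=-\sum\omega_i\log s_i+\text{const},\qquad P(s)=TS+o(\|s\|),\qquad b(0)=T\omega,$$

*where $\omega>0$ and $T$ is a constant nonsingular matrix.*

**Proof:** We may assume $\mathcal N\ne\{0\}$. By Lemma 3.1, the space $\mathcal D=\{D_c:c\in\mathcal C\}$ has dimension $\dim W$ and contains an element $D_0$ with $D_0\bar z=\bar z$.

The interior pairs form a connected set, so the definite forms $Q_{s,z}$ all have the same sign. In (6) we may take any $u\in\operatorname{int}K$ and any $z\in\mathcal N$. For $D_0$ and $\bar z$ the limit is $u^T\bar z>0$, so the sign is positive. It follows that $D^2z\in K^*\cap W=\mathcal N$, that is,

$$D^2\mathcal N\subset\mathcal N\qquad\text{for all }D\in\mathcal D. \tag{7}$$

We first show that $D_0=I$. The set $(\bar z-\mathcal N)\cap(\mathcal N-\bar z)$ is the unit ball of a norm on $W$. Any linear map that fixes $\bar z$ and sends $\mathcal N$ into itself has norm at most one. This applies to $\exp(t(D_0-I))$ for all real $t$, so $D_0$ is diagonalizable over $\mathbf C$ with eigenvalues $1+i\theta$, $\theta$ real. By (7) it also applies to $D_0^2$, so $1+\theta^2\le1$. Hence $D_0=I$.

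Now let $v$ generate an exposed ray of $\mathcal N$. Let $u$ be nonnegative on $\mathcal N$ and vanish there only on this ray. For $D\in\mathcal D$ put $\psi(t)=u^T\exp(tD)v$. Applying (7) to $D-\lambda I$ gives $\psi''-2\lambda\psi'+\lambda^2\psi\ge0$ for all real $\lambda$. Therefore $(\psi')^2\le\psi\psi''$.

The function $\psi$ is analytic and $\psi(0)=0$. If its first nonzero Taylor term were $at^m$, then

$$(\psi')^2-\psi\psi''=ma^2t^{2m-2}+O(t^{2m-1})$$

would be positive for small $t\neq0$. Hence $\psi\equiv0$, and $v$ is an eigenvector of every $D\in\mathcal D$.

By Straszewicz's theorem, $\mathcal N$ is the closed conic hull of its exposed rays. Choose a basis of $W$ from their generators. In this basis $\mathcal D$ consists of diagonal matrices, and by its dimension it contains all of them. Its only common eigenvectors are then multiples of the basis vectors. So there are no other exposed rays, and $\mathcal N$ is simplicial.

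Finally let $\bar s=0$. Then $\mathcal N=K^*$ and $\mathcal C=\mathbf R^p$. In the coordinates just found, $K=\mathbf R^p_+$ and $P(s)=TS+o(\|s\|)$ with $T$ nonsingular. Evaluating (2) at $\epsilon s$ and letting $\epsilon\to0$ gives $TS\tilde z(s)=b(0)$. Thus $\tilde z_i(s)=\omega_i/s_i$ with $\omega=T^{-1}b(0)$, and $\omega>0$ because $\tilde z(s)\in\operatorname{int}K^*$. □

**Remark** On the semidefinite cone, regularity at a single pair with $\operatorname{rank}\bar Z\ge2$ therefore forces breakdown. Regularity cannot be omitted. For $\sigma=0$, the formulation $SZS=\mu S$ has $Q_{S,Z}(C)=2\operatorname{tr}(ZSCSCS)>0$ for every symmetric $C\neq0$.

## 4 Breakdown Near the Central Path

Theorem 3.1 leaves open the possibility that a good formulation moves all breakdown pairs very far from the central path. We now exclude this.

Let $H$ be the identity component of the group of linear automorphisms of $K$ that change $B$ only by a constant. It contains the positive multiples of $I$, and $\tilde z(Gs)=G^{-T}\tilde z(s)$ for $G\in H$. By the flow argument of Lemma 3.1, its Lie algebra is

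$$\mathfrak h=\{A:\ \tilde z(s)^TAs\text{ is constant on }\operatorname{int}K\}.$$

By a *neighborhood* we mean an open set $\Omega$ of interior pairs with the following properties.

**A4.1:** For each $s\in\operatorname{int}K$, the set $\{z:(s,z)\in\Omega\}$ is a convex cone containing $\tilde z(s)$.

**A4.2:** If $(s,z)\in\Omega$ and $G\in H$, then $(Gs,G^{-T}z)\in\Omega$.

A neighborhood is connected, and it contains $(\epsilon s,z)$ for all $\epsilon>0$ whenever it contains $(s,z)$. The sets $\{\kappa(s,z)<\kappa_0\}$ with $\kappa_0>1$ are neighborhoods. We call $A\in\mathfrak h$ *admissible* for $\Omega$ if

$$z^TA^2s\ge0\qquad\text{for all }(s,z)\in\Omega. \tag{8}$$

The admissible matrices form a closed set that is invariant under scalar multiplication and under conjugation by $H$. The arguments below use only the following condition.

**A4.3:** There is a $p$-dimensional linear space $\mathcal A$ of matrices admissible for $\Omega$.

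**Proposition 4.1** *If a formulation is regular at a vertex pair and has no breakdown pair in a neighborhood $\Omega$, then A4.3 holds.*

**Proof:** By Lemma 3.1 we have $P(0)=0$, and the matrices $A_c=\xi_c'(0)$ form a $p$-dimensional space. Evaluating (2) at $\epsilon s$ and passing to the limit gives $\tilde z(s)^TA_cs=b_c(0)$. Hence $A_c\in\mathfrak h$.

The forms $Q_{s,z}$ have one sign on $\Omega$. Choose $u$ with $\tilde z(u)=\bar z$ and $c$ with $D_c\bar z=\bar z$. Then (6), applied to $(\epsilon u,\bar z)\in\Omega$, shows that the sign is positive. Applying (6) to $(\epsilon s,z)$ now gives (8). □

A *frame* for $H$ is a decomposition $\mathbf R^p=\bigoplus_{1\le i\le j\le r}V_{ij}$ with two properties. First, $V_{ii}=\mathbf Re_i$ is one-dimensional and $e=\sum e_i\in\operatorname{int}K$. Second, for all $t_1,\dots,t_r>0$, the map $\delta(t)$ that multiplies $V_{ij}$ by $t_it_j$ belongs to $H$. We write $V_{ji}=V_{ij}$.

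We use the following result of Vinberg (Ref. 12, Chapters I and II). *If the identity component of a real algebraic matrix group preserves $K$ and acts transitively on $\operatorname{int}K$, then it has a frame.* The frame is the normal decomposition associated with a simply transitive triangular subgroup. A recent account of such decompositions is in Gouveia, Ito, and Lourenço (Ref. 13).

Let $e_i^*$ be the vector for which $e_i^{*T}s$ is the coefficient of $e_i$ in $s$. Setting $t_i=1$ and letting the other $t_l$ tend to zero shows that $e_i\in K$ and $e_i^*\in K^*$. In particular, $K$ is simplicial if $V_{ij}=\{0\}$ for all $i\ne j$.

**Lemma 4.1** *An admissible matrix that annihilates a point of $\operatorname{int}K$ is zero. Under A4.3, the group $H$ has a frame.*

**Proof:** Let $As_0=0$ with $s_0\in\operatorname{int}K$. Apply (8) at $(s_0\pm v,z)$, with $v$ small and $z$ near $\tilde z(s_0)$. This gives $z^TA^2v=0$, so $A^2=0$. For $s\in K$, the points $\exp(tA)s=s+tAs$ then lie in $K$ for all real $t$. Since $K$ is pointed, $A=0$.

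Under A4.3 it follows that $\mathcal As=\mathbf R^p$ for every $s\in\operatorname{int}K$. So all orbits of $H$ in $\operatorname{int}K$ are open, and $H$ is transitive. Moreover, the equations $\tilde z(s)^TAs=\text{const}$, for $A$ in a basis of $\mathcal A$, show that $\tilde z$ is a rational map. The identity $G^T\tilde z(Gs)=\tilde z(s)$ of rational maps therefore defines an algebraic group. Its Lie algebra is $\mathfrak h$, so its identity component is $H$, and Vinberg's result applies. □

Fix a frame. We say that $A$ has *weight* $w$, a Laurent monomial in $t$, if $\delta(t)A\delta(t)^{-1}=w(t)A$. Such a matrix sends $V_{kl}$ into the space on which $\delta(t)$ acts as $w(t)t_kt_l$, and to zero if there is no such space. Every matrix is a sum of components of distinct weights, and the components of an element of $\mathfrak h$ lie in $\mathfrak h$.

**Lemma 4.2** *Assume A4.3. For any frame there is a linear space $\mathcal A'$ of admissible matrices with the following properties.*

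1. *For each $l$, it contains a matrix $Y_l$ of weight $1$ with $Y_le=2e_l$.*
2. *If $i\neq j$ and $V_{ij}\ne\{0\}$, it contains a nonzero matrix of weight $t_j/t_i$ or $t_i/t_j$.*

*Moreover, $\tilde z(e)=\sum\omega_le_l^*$ with all $\omega_l>0$.*

**Proof:** Take $t_l=\exp(\tau\theta_l)$ with rationally independent $\theta_l$, and order the weights by their growth as $\tau\to\infty$. By Gaussian elimination, $\mathcal A$ has a basis whose leading weight components are linearly independent. Let $\mathcal A'$ be the span of these components.

After conjugation by $\delta(t)$ and rescaling, each basis element tends to its leading component. Hence every element of $\mathcal A'$ is a limit of elements of $\delta(t)\mathcal A\delta(t)^{-1}$ and is admissible. By Lemma 4.1, the map $A\mapsto Ae$ is a bijection from $\mathcal A'$ onto $\mathbf R^p$.

Let $A\ne0$ be an element of $\mathcal A'$ having a weight. Then $Ae_i\ne0$ for some $i$, so the weight is $t_kt_l/t_i^2$ for some $k,l$. If $i\notin\{k,l\}$, then $A^2e_i=0$, and $K$ contains the line $e_i+\mathbf RAe_i$. This is impossible. Thus either the weight is $1$ and $Ae\in\bigoplus V_{ll}$, or the weight is $t_j/t_i$ with $j\neq i$ and $Ae=Ae_i\in V_{ij}$. Statements 1 and 2 now follow from surjectivity.

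The constant $\tilde z(s)^TAs$ is unchanged when $A$ is conjugated by $H$. It therefore vanishes if $A$ has a weight other than $1$. Hence $\tilde z(e)$ annihilates each $V_{ij}$ with $i\ne j$. Finally, $\omega_l=\tilde z(e)^Te_l>0$. □

**Lemma 4.3** *Assume A4.3, let $K$ be nonsimplicial, and fix a frame. There are indices $i\ne j$ and a vector $a^*$ orthogonal to $e$ with the following properties. For a symmetric $2\times2$ matrix $Z$, put $[Z]=Z_{11}e_i^*+Z_{12}a^*+Z_{22}e_j^*$.*

1. *If $Z$ is positive semidefinite, then $[Z]\in K^*$.*
2. *Let $z=[Z]+\sum_{l\ne i,j}\zeta_le_l^*$ with $Z$ positive definite. Then $(e,z)\notin\Omega$ whenever*

$$Z_{12}^2\left(\frac9{Z_{11}}+\frac1{Z_{22}}\right)>8Z_{22}. \tag{9}$$

**Proof:** By Lemma 4.2 there is a nonzero $N\in\mathcal A'$ of weight $t_j/t_i$ for some $i\ne j$. Put $a=Ne_i=Ne\ne0$. Then $Na$ is a multiple of $e_j$, and $Ne_j=0$. The curve $\exp(tN)e_i=e_i+ta+\frac12t^2Na$ lies in the pointed cone $K$, so this multiple is positive. Rescale $N$ so that $Na=2e_j$.

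Put $a^*=N^Te_j^*$. This vector annihilates every $V_{kl}$ other than $V_{ij}$, and $a^{*T}a=2$. We have

$$\exp(tN^T)e_j^*=e_j^*+ta^*+t^2e_i^*\in K^*\qquad\text{for all real }t.$$

Together with $e_i^*\in K^*$, this proves statement 1.

We next show that $a^{*T}Y_la=2$ for $l\in\{i,j\}$. Let $R$ be $Y_l$ minus the derivative of $\delta$ with respect to $t_l$ at $(1,\dots,1)$. Then $R\in\mathfrak h$, $Re=0$, and $Y_la=a+Ra$ with $Ra\in V_{ij}$. The maps $\exp(tR)$ fix $e$ and so preserve $\nabla^2B(e)$. Hence $a^T\nabla^2B(e)Ra=0$. On the other hand, differentiating the constant function $\tilde z(s)^TNs$ at $e$ gives

$$a^T\nabla^2B(e)y=\tilde z(e)^TNy=\omega_j\,a^{*T}y,\qquad y\in V_{ij}.$$

Thus $a^{*T}Ra=0$, as required.

Now take the admissible matrix $A=N+\alpha Y_i+\beta Y_j$. Then $Ae=a+2\alpha e_i+2\beta e_j$, and

$$z^TA^2e=4\alpha^2Z_{11}+(2+4\beta^2)Z_{22}+2(3\alpha+\beta)Z_{12}.$$

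The minimum over $\alpha$ and $\beta$ is $2Z_{22}-\frac14Z_{12}^2(9/Z_{11}+1/Z_{22})$. Under (9) this is negative, so (8) excludes $(e,z)$ from $\Omega$. □

**Theorem 4.1 (Universal Threshold)** *Let $K$ be nonsimplicial. Every formulation that is regular at a vertex pair has $\kappa^*<17+12\sqrt2$. No smaller constant is valid for all such cones, barriers and formulations.*

**Proof:** Suppose that $\Omega=\{\kappa<17+12\sqrt2\}$ contains no breakdown pair. By Proposition 4.1 and Lemma 4.1 we may apply Lemma 4.3. Take

$$Z_{11}=\omega_i,\qquad Z_{22}=\omega_j,\qquad Z_{12}=\rho\sqrt{\omega_i\omega_j},\qquad\zeta_l=\omega_l,\qquad0<\rho<1.$$

By statement 1 of that lemma, $(1-\rho)\tilde z(e)\preceq z\preceq(1+\rho)\tilde z(e)$. Condition (9) reads $\rho^2(9+\omega_i/\omega_j)>8$, and it holds for some $\rho<\sqrt8/3$. For this $\rho$,

$$\kappa(e,z)\le\frac{1+\rho}{1-\rho}<\frac{3+\sqrt8}{3-\sqrt8}=17+12\sqrt2,$$

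which contradicts statement 2.

For sharpness we use a weighted Cholesky barrier of the kind studied by Chua (Ref. 14). On the $2\times2$ semidefinite cone let

$$B(S)=-\omega\log S_{11}-\log\left(S_{22}-S_{12}^2/S_{11}\right),\qquad\omega>0.$$

For lower triangular $C$ put $\xi_C(S)=CS+SC^T$ and $b_C=2\omega C_{11}+2C_{22}$. If $T$ is lower triangular with positive diagonal, then

$$B(TST^T)=B(S)-2\omega\log T_{11}-2\log T_{22}.$$

Hence (2) holds. The formulation is regular at $(0,I)$, since $C\mapsto C+C^T$ is injective.

The maps $S\mapsto TST^T$ reduce the study of $Q$ and $\kappa$ to the case $S=I$, where $\tilde z(I)=\operatorname{diag}(\omega,1)$. With $\alpha=C_{11}$, $\beta=C_{22}$ and $\eta=C_{21}$, we find

$$Q_{I,Z}(C)=4\alpha^2Z_{11}+(2\eta^2+4\beta^2)Z_{22}+2\eta(3\alpha+\beta)Z_{12}.$$

This form is positive definite if $\rho^2(9+Z_{11}/Z_{22})<8$, where $\rho=|Z_{12}|/\sqrt{Z_{11}Z_{22}}$.

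Suppose that $\kappa(I,Z)\le\kappa_0$. Then $Z_{11}/Z_{22}\le\kappa_0\omega$, and Wielandt's inequality gives $\rho\le(\kappa_0-1)/(\kappa_0+1)$. If $\kappa_0<17+12\sqrt2$, the last bound is less than $\sqrt8/3$. Hence $\kappa^*\ge\kappa_0$ for all sufficiently small $\omega$. □

## 5 Exact Thresholds for Symmetric Cones

Let $K$ now be the cone of squares of a Euclidean Jordan algebra, with inner product $\operatorname{tr}(s\circ z)$ and barrier $B=-\log\det$. Write $L(x)y=x\circ y$. We use the following facts from Faraut and Korányi (Ref. 15, Chapters III and IV).

**(a)** We have $\tilde z(s)=s^{-1}$, and $\nu$ is the rank. The group $H$ is transitive on $\operatorname{int}K$. The algebra $\mathfrak h$ consists of the sums $L(x)+D$ with $D$ a derivation. Here $L(x)$ is symmetric, $D$ is skew-symmetric, and $De=0$.

**(b)** The Peirce decomposition of a Jordan frame is an orthogonal frame for $H$. Within a simple factor, the spaces $V_{ij}$, $i\neq j$, have a common dimension $d\ge1$.

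**(c)** For $a\in V_{ij}$, $i\ne j$, the Peirce multiplication rules give $2L(a)=N_{ji}(a)+N_{ij}(a)$. The two terms are transposes of each other, $N_{ji}(a)$ has weight $t_j/t_i$, and $N_{ji}(a)e=a$.

**(d)** Let $i,j,k$ be distinct, and let $a_1\in V_{ij}$ and $a_2\in V_{jk}$ have squared norm $2$. Then $e_i,e_j,e_k,a_1,a_2,2a_1\circ a_2$ multiply like the standard basis of the real symmetric $3\times3$ matrices.

The matrix $N_{ji}(a)$ is the only element of $\mathfrak h$ of weight $t_j/t_i$ that sends $e$ to $a$. Indeed, the difference of two such elements is nilpotent. It also generates a bounded group, since this group preserves $(e-K)\cap(K-e)$. Hence it is zero.

For nonsimplicial $K$ define

$$\bar\kappa=\begin{cases}7+4\sqrt3&\text{if every simple factor has rank at most }2,\\ 9&\text{otherwise.}\end{cases}$$

The *Jordan formulation* is $s\circ z=\mu e$. It is regular at every strictly complementary pair, because there $M+P=L(\bar s+\bar z)$ is positive definite.

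**Proposition 5.1** *The Jordan formulation has no breakdown pair with $\kappa(s,z)<\bar\kappa$.*

**Proof:** Here $Q_{s,z}(c)=z^TL(c)^2s$, which is a sum over the simple factors. Factors of rank one contribute positive definite terms, so we may assume that the algebra is simple of rank $r\ge2$.

Write $s=Ge$ with $G\in H$, and let $G^Tz=\sum\lambda_ie_i$ be a spectral decomposition. Then $\kappa(s,z)=\max\lambda_i/\min\lambda_i$. For $c\neq0$ write

$$G^{-1}L(c)G=L(x)+D,\qquad x=\sum x_ie_i+\sum_{i<j}x_{ij}.$$

Note that $x=G^{-1}(c\circ s)\ne0$.

Since $De_i=2e_i\circ De_i$, we have $De_i=\sum_{j\neq i}d_{ij}$ with $d_{ij}\in V_{ij}$. Since $De=0$, we have $d_{ji}=-d_{ij}$. Expanding $Q_{s,z}(c)=(G^Tz)^T(x\circ x+Dx)$ gives

$$Q_{s,z}(c)=\sum\lambda_ix_i^2+\sum_{i<j}\left(\frac{\lambda_i+\lambda_j}2\|x_{ij}\|^2-(\lambda_i-\lambda_j)d_{ij}^Tx_{ij}\right). \tag{10}$$

We bound the $d_{ij}$ by using the fact that $L(x)+D$ has real eigenvalues. If $y$ has eigenvalues $y_i$, then $L(y)$ has the eigenvalues $y_i$ and, with multiplicity $d$, the eigenvalues $(y_i+y_j)/2$ for $i<j$. For $\operatorname{tr}y=0$ this gives $\|L(y)\|_F^2=\theta\|y\|^2$, where $\theta=1+d(r-2)/4$.

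Let $\bar x$ be the mean of the $x_i$. The square of $L(x-\bar xe)+D$ has nonnegative trace, so $\|D\|_F^2\le\theta\|x-\bar xe\|^2$. The weight components of $D$ are mutually orthogonal. The component of weight $t_j/t_i$ is $N_{ji}(d_{ij})$, and its squared norm is $2\theta\|d_{ij}\|^2$ by (c). Therefore

$$4\sum_{i<j}\|d_{ij}\|^2\le\sum(x_i-\bar x)^2+\sum_{i<j}\|x_{ij}\|^2. \tag{11}$$

For any $\tau>0$ we have

$$|(\lambda_i-\lambda_j)d_{ij}^Tx_{ij}|\le4\tau\|d_{ij}\|^2+\frac{(\lambda_i-\lambda_j)^2}{16\tau}\|x_{ij}\|^2.$$

Combining this with (10) and (11) yields

$$Q_{s,z}(c)\ge\sum\lambda_ix_i^2-\tau\sum(x_i-\bar x)^2+\sum_{i<j}m_{ij}\|x_{ij}\|^2, \tag{12}$$

where

$$16\tau\,m_{ij}=\left[(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2-4\tau\right]\left[4\tau-(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2\right].$$

If $\kappa(s,z)<9$, take $\tau$ slightly less than $\min\lambda_i$. Then the right side of (12) is positive definite in $x$.

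If $r=2$, the right side of (12) is positive definite whenever

$$(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2<4\tau<\frac{8\lambda_1\lambda_2}{\lambda_1+\lambda_2}.$$

Put $u=(\lambda_1+\lambda_2)/\sqrt{\lambda_1\lambda_2}$. Such a $\tau$ exists if $u-2<8/u$, that is, if $u<4$. This is the condition $\kappa(s,z)<7+4\sqrt3$. □

**Lemma 5.1** *Let $K$ be symmetric and nonsimplicial, and assume A4.3. For every $\lambda>\bar\kappa$ there is an interior pair $(s,z)\notin\Omega$ with*

$$s^{-1}\preceq z\preceq\lambda s^{-1},\qquad s^Tz=\lambda+\nu-1.$$

**Proof:** Suppose first that $\bar\kappa=7+4\sqrt3$. For $\sqrt2<y<\sqrt3$, the matrix $\begin{pmatrix}3&y\\y&1\end{pmatrix}$ is positive definite and satisfies (9). Its eigenvalues are $2\pm\sqrt{1+y^2}$, and their ratio takes every value greater than $7+4\sqrt3$. Choose $y$ so that the ratio is $\lambda$, and divide the matrix by its smaller eigenvalue. Lemma 4.3, with a Jordan frame and all $\zeta_l=1$, gives the required pair.

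Now suppose that some simple factor has rank at least three, and choose three indices of a Jordan frame in that factor. Lemma 4.2 gives at least one orientation to each of the three pairs of indices. Every orientation of a triangle contains a directed path of length two. So, after relabeling, $\mathcal A'$ contains

$$A=N_{21}(a_1)+N_{32}(a_2),\qquad\|a_1\|^2=\|a_2\|^2=2.$$

On the subalgebra in (d), this matrix acts by $S\mapsto JS+SJ^T$, where $J$ is the $3\times3$ lower shift matrix. It annihilates $e'=e-e_1-e_2-e_3$.

The matrix

$$U=\begin{pmatrix}0&1&0\\-3&0&\sqrt3\\0&\sqrt3&0\end{pmatrix}$$

is nilpotent of rank two, so $U=T^{-1}JT$ for some real $T$. Let $\Lambda=\operatorname{diag}(\lambda,1,1)$, and put

$$s=TT^T+e',\qquad z=T^{-T}\Lambda T^{-1}+e'.$$

This pair satisfies the two stated relations. The diagonal of $U(U+U^T)$ is $(-2,12,6)$. Hence

$$z^TA^2s=2\operatorname{tr}\left(\Lambda U(U+U^T)\right)=4(9-\lambda)<0.$$

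Since $A$ is admissible, $(s,z)\notin\Omega$. □

**Theorem 5.1 (Optimality of the Jordan Formulation)** *Let $K$ be a nonsimplicial symmetric cone and $B=-\log\det$. Every formulation that is regular at a vertex pair has $\kappa^*\le\bar\kappa$. The Jordan formulation has $\kappa^*=\bar\kappa$.*

**Proof:** If $\kappa^*>\bar\kappa$, then $\Omega=\{\kappa<\kappa^*\}$ satisfies A4.3 by Proposition 4.1. This contradicts Lemma 5.1 with $\bar\kappa<\lambda<\kappa^*$. The second statement follows from the first and Proposition 5.1. □

For conditions of the form $\|S^{1/2}ZS^{1/2}-\tau I\|_2<\eta\tau$, the best constant is thus $\eta=4/5$ for matrices of order at least three, and $\eta=\sqrt3/2$ for order two.

The global algorithm of Ref. 1 imposes only a lower bound $\min(SZe)\ge\gamma s^Tz/p$ on the complementarity products. The next result shows that, once the rank is large, no fixed $\gamma<1$ in the analogous condition excludes breakdown.

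**Corollary 5.1** *Under the assumptions of Theorem 5.1, let $0<\gamma<\nu/(\nu+\bar\kappa-1)$. Every formulation that is regular at a vertex pair has a breakdown pair with $z\succeq\gamma(s^Tz/\nu)s^{-1}$.*

**Proof:** The interior pairs with $z-\gamma(s^Tz/\nu)s^{-1}\in\operatorname{int}K$ form a neighborhood $\Omega$. For $\lambda$ slightly greater than $\bar\kappa$, it contains every pair satisfying the two relations of Lemma 5.1. Hence A4.3 fails, and Proposition 4.1 gives the result. □

**Remark** The vertex is not essential in Theorem 5.1. Let the formulation be regular at any strictly complementary pair $(\bar s,\bar z)$. The face $\mathcal N=\mathcal N(\bar s)$ is a symmetric cone in its span $W$. Let $u,z$ lie in its relative interior, with $\alpha u^{-1}\preceq z\preceq\beta u^{-1}$. Then

$$(\bar s+\epsilon u,\ z+\epsilon\alpha\bar s^{-1})$$

are interior pairs of ratio at most $\beta/\alpha$, the inverses being taken in the respective Peirce subalgebras. Use these pairs in (6). The proof of Proposition 4.1 then shows, if $\kappa^*>1$, that the adjoints of the $D_c$ satisfy A4.3 on $\mathcal N$ for the neighborhood $\{\kappa<\kappa^*\}$. So, if $\mathcal N$ is nonsimplicial, $\kappa^*$ is at most the constant $\bar\kappa$ of $\mathcal N$. On the semidefinite cone, regularity at one pair with $\operatorname{rank}\bar Z\ge3$ already gives $\kappa^*\le9$.

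## 6 Concluding Remarks

Among $C^1$ formulations that are linear in the multiplier and regular at a vertex pair, only those on the orthant have nonsingular Newton matrices at all interior pairs. To first order at the vertex, these are weighted versions of $SZe=\mu e$. The known defect of the equation $SZ+ZS=2\mu I$ therefore cannot be repaired within this class, and no member of the class has a larger threshold for the standard barrier. These are worst-case statements, since the program for which a pair is singular depends on the pair. They do not say that the iterates for a given program will meet such a pair.

Linearity in the multiplier can be relaxed. Let $\Phi(s,z,\mu)\in\mathbf R^p$ be any $C^2$ map that vanishes when $z=\mu\tilde z(s)$ and $\mu>0$. Then $P(s)=\Phi_z(s,0,0)$ and $b(s)=-\Phi_\mu(s,0,0)$ define a formulation. Proposition 2.1 holds for $\Phi$ with the form $c^T\Phi_s\Phi_z^Tc$. This form, evaluated at $(s,tz)$ and divided by $t$, tends to $Q_{s,z}(c)$ as $t\downarrow0$. So if $\Phi$ has no breakdown pair in a neighborhood, then $Q$ is semidefinite there with a fixed sign, and this is all that our proofs use. The obstructions therefore apply to $\Phi$ whenever $(P,b)$ is regular.

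We have not treated maps $\Phi$ for which $(P,b)$ fails to be regular, or equations that are nonsmooth at the origin, overdetermined, or changed at each iterate.
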